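# Perceptrons for linear models with missing values: optimal size and the need for depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian features are missing completely at random, the Bayes predictor of a linear target consists of $2^d$ linear models. A perceptron with $2^d$ hidden units is known to be consistent, and experiments have suggested that $O(d)$ units predict well. We determine how large the network has to be. With one hidden layer, condition number $\kappa$ and excess risk $\varepsilon$, the optimal size (width and weight magnitude) is $d^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ for $2\le\kappa\le\varepsilon d$. For larger, polynomial $\kappa$ it levels off at $\exp(\widetilde\Theta(\sqrt d))$. Bayes consistency requires $2^{d-1}$ units for almost every Gaussian model. There are also models on which the Bayes predictor is nearly perfect, while every perceptron of depth $L$ and width at most $2^{d/(4L)}$ is essentially no better than a constant, whatever its weights. Conversely, one deep architecture with $\mathrm{poly}(d,\log(1/\varepsilon))$ units reaches excess risk $\varepsilon$ on every Gaussian model, however ill-conditioned.

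## 1 Introduction

A common way to predict from incomplete data is to replace the missing entries by zeros, append the mask, and train a neural network. With an unrestricted learner, such strategies are consistent (Josse et al., 2019; Le Morvan et al., 2021). Their usefulness depends on how large a network they need, and this has remained open even for a linear target and Gaussian features missing completely at random (MCAR).

Le Morvan et al. (2020a) proved that a multilayer perceptron (MLP) with one hidden layer of $2^d$ units is Bayes consistent. In their MCAR experiments, a width proportional to $d$ was enough. Le Morvan et al. (2020b) pointed out this gap and asked how complex an architecture must be for a given missingness mechanism. They proposed the NeuMiss network, whose guarantee requires a depth growing linearly with the condition number. Later work gave minimax rates for pattern-by-pattern regression (Ayme et al., 2022), and risk bounds for deep networks when the patterns fall into cells sharing a regression function (Ma et al., 2025). To our knowledge, neither a superpolynomial lower bound on the network nor a polynomial upper bound valid for all Gaussian models was known.

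Lower bounds for neural networks mostly concern targets designed to be hard (Eldan and Shamir, 2016; Telgarsky, 2016; Bortolotto et al., 2026; Safran, 2026). The closest to ours is that of Krishnan and Mossel (2026). They exhibit a real-valued function on $\{0,1\}^d$ whose exact computation at width $N$ and depth $L$ requires $N^L=\Omega(2^d)$, and they note that their bound needs infinite accuracy. For networks that solve linear systems, upper bounds are known (Dörich et al., 2026).

We first bound the degree of the Bayes predictor in the mask. We then give lower and upper bounds for one hidden layer that match up to a constant in the exponent. They show that the linear scaling seen in experiments fails in high dimension, even at condition number 2. Next we treat all depths and unrestricted weights: the $2^d$ construction is optimal within a factor 2, and depth of order $d/\log d$ can be needed to explain any fixed fraction of the variance at polynomial width. Finally, we show that sufficient depth removes both the exponential cost and the dependence on conditioning.

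## 2 Problem setting

**Notation.** The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. For a pattern $m$, we write $o=\mathbf 1-m$ and let $S$ be the set of observed indices. Masks are *uniform* if all $2^d$ patterns are equally likely. We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge2$ and the following holds.

**Assumption 2.1 (Gaussian linear model, MCAR).** The pair $(X,Y)\in\mathbb R^d\times\mathbb R$ is centred Gaussian, with $\Sigma=\mathrm{Cov}(X)\succ0$, $\gamma=\mathbb E[XY]$ and $\mathbb EY^2\le1$. The mask is independent of $(X,Y)$.

A predictor is a function of $(X\odot o,M)$, and its risk is $R(f)=\mathbb E(Y-f)^2$. The Bayes predictor is
$$f^\star=\langle\beta(S),X\rangle,\qquad \beta(S)_S=\Sigma_{SS}^{-1}\gamma_S,\qquad\beta(S)_{S^c}=0 .$$
It satisfies $\|\beta(S)\|_\Sigma\le1$, and the excess risk of $f$ is $\|f-f^\star\|^2$. An MLP of depth $L$ and width $N$ has $L$ hidden layers of at most $N$ ReLU units, followed by an affine output.

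**Definition 2.1 (Size).** The size of a one-hidden-layer MLP is the maximum of its width and of the absolute values of its parameters. We let $\mathrm{Size}(d,\kappa,\varepsilon)$ be the least $Q$ such that, under uniform masks, every model with $I\preceq\Sigma\preceq\kappa I$ admits such a network with size at most $Q$ and excess risk at most $\varepsilon$.

## 3 Bayes predictor

The slopes $\beta(S)$ are polynomials of degree up to $d$ in the mask. A much lower degree is enough to approximate them.

**Proposition 3.1 (Low-degree approximation).** *Let $I\preceq\Sigma\preceq\kappa I$ with $\kappa\ge2$, and let $\varepsilon\le1/10$. Take either*

1. *$k=\lceil\sqrt\kappa\log(1/\varepsilon)\rceil$ and any mask distribution, or*
2. *$k=\lceil9\varepsilon^{-1}\sqrt d\,\log(9\kappa/\varepsilon)\rceil$ and uniform masks.*

*Then there is a polynomial map $p:\{0,1\}^d\to\mathbb R^d$ of degree at most $k$, with $p_j(o)=0$ whenever $o_j=0$ and $|p_j|\le(d+1)^k$, such that $\|\langle p(o),X\rangle-f^\star\|\le\frac23\sqrt\varepsilon$.*

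The proof is in Appendix B. The first case is Chebyshev iteration. The second uses the fact that observing more features never increases the risk, in the spirit of the bound of Bshouty and Tamon (1996) for monotone functions.

## 4 One hidden layer

Spending two hidden units on each monomial of $p$ gives a network of size $d^{O(k)}$. A perceptron can adapt its features, so one could hope for much better. In the worst case, it gains at most a constant factor in the exponent.

**Theorem 4.1 (Optimal size).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for even $d$, $\varepsilon\le\varepsilon_0$ and $2\le\kappa\le\varepsilon d$,*
$$d^{\,c\sqrt\kappa\log(1/\varepsilon)}\ \le\ \mathrm{Size}(d,\kappa,\varepsilon)\ \le\ d^{\,C\sqrt\kappa\log(1/\varepsilon)} .$$
*Moreover, for every $\kappa\ge2$,*
$$\mathrm{Size}(d,\kappa,\varepsilon)\le d^{\,C\varepsilon^{-1}\sqrt d\log(\kappa/\varepsilon)} .$$

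Thus, already for $\kappa=2$, no fixed power of $d$ is enough for all accuracies. By contrast, width $O(d)$ suffices at depth $O(\sqrt\kappa\log(1/\varepsilon))$ (Appendix B). Since the optimal size increases with $\kappa$, we also obtain, for fixed $\varepsilon\le\varepsilon_0$ and $d\le\kappa\le d^{O(1)}$,
$$\exp\big(\Omega(\sqrt d\log d)\big)\le\mathrm{Size}(d,\kappa,\varepsilon)\le\exp\big(O(\sqrt d\log^2d)\big).$$

The lower bound is proved in Appendix C and holds for every 1-Lipschitz activation. The hard covariance is a Gaussian factor model with $d/2$ factors plus a diagonal matrix. This is the form simulated by Le Morvan et al. (2020a), though our diagonal and regression vector differ from theirs.

The proof expands $f^\star$ along self-avoiding paths in the factor matrix, a device familiar from spiked random matrices (e.g. Hopkins and Steurer, 2017). The normal equations force paths of length $\sqrt\kappa\log(1/\varepsilon)$ to carry a variance much larger than $\varepsilon$. A large part of that variance is almost orthogonal to every threshold function of the mask. We conclude by the correlation method for threshold circuits (Hajnal et al., 1993; Nisan, 1993).

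## 5 Arbitrary depth

The lower bounds of this section put no restriction on the weights, and they apply to a class larger than MLPs.

**Definition 5.1 (Masked network).** A masked network is a directed acyclic graph whose sources are the inputs $x_jo_j$. Each other unit $u$ computes
$$h_u=\rho_{u,m}\Big(\sum_{v\to u}w_{vu}h_v+b_{u,m}\Big).$$
The weights do not depend on the pattern $m$. The bias $b_{u,m}$ and the activation $\rho_{u,m}\in\{\mathrm{ReLU},\mathrm{id},0\}$ may depend on $m$ arbitrarily. One unit, with identity activation, is the output. The *path count* is the number of directed paths that start at an input.

An MLP of depth $L$ and width $N\ge2$ has path count at most $3dN^L$. The class also contains NeuMiss networks, with path count $d^{O(L)}$, and the pattern-embedded networks of Ma et al. (2025) with constant imputation.

### 5.1 Consistency

Call a graph *Bayes consistent* for a model if the infimum of the excess risk over its parameters is zero.

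**Theorem 5.1 (Consistency needs one path per pattern).** *For Lebesgue-almost every $(\Sigma,\gamma)$, every mask distribution and every $j$, a Bayes consistent graph has at least*
$$\#\{m:\ \mathbb P(M=m)>0,\ m_j=0\}$$
*paths from input $j$ to the output. In particular, if all patterns are possible, a Bayes consistent MLP satisfies $N^L\ge2^{d-1}$.*

For $L=1$, the $2^d$ units of Le Morvan et al. (2020a) are therefore optimal within a factor 2, although the model has only $O(d^2)$ parameters. The proof (Appendix D) compares dimensions over $\mathbb Q$, as Shoup and Smolensky (1997) did for linear circuits. Like the bound of Krishnan and Mossel (2026), it concerns vanishing error. The next result holds at constant error.

### 5.2 Trading off width and depth

**Theorem 5.2 (Few paths, no prediction).** *Let $d\ge4$ be even, $\delta\in(0,1/2)$ and $P\ge1$. In each case below there is a model with $\mathbb EY^2=1$ for which the bounds hold for every masked network $f$ of path count at most $P$.*

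1. *If $M$ is uniform among the patterns with $d/2$ missing entries, then*
$$R(f^\star)\le\delta,\qquad R(f)\ge1-\delta-P^3\Big/\binom d{d/2}.$$
*On this model, some MLP of width $O(d^4)$ and depth $O(d+\log(1/\delta))$ has risk at most $\delta$.*

2. *If masks are uniform and $1\le h<d/2$ is an integer, then*
$$R(f^\star)\le\delta+e^{-2h^2/d},\qquad R(f)\ge1-\delta-e^{-2h^2/d}-P^3\,2^{-d/(4h)} .$$

In the first case, taking $P=3d\,2^{d/4}$, every MLP with $N^L\le2^{d/4}$ has an $R^2$ score of at most $\delta+o(1)$, while the Bayes score is at least $1-\delta$. At polynomial width, depth $\Omega(d/\log d)$ is thus necessary on this model, and depth $O(d)$ is sufficient. The same lower bound applies to NeuMiss, however it is trained. For uniform masks, taking $h$ of order $\sqrt d$ shows that width $2^{\Omega(\sqrt d/L)}$ is needed.

In the proof (Appendix D), the target is hidden under large nuisance factors, which a useful predictor must cancel. A valuation argument shows that sums of $P$ path products can cancel them on only a few patterns.

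**Theorem 5.3 (One polynomial architecture for all Gaussian models).** *For $\varepsilon\le1/2$, there is an MLP architecture of width $O(d^4)$ and depth $O(d^4\log^3d+\log(1/\varepsilon))$ with the following property. For every $(\Sigma,\gamma)$, some choice of its parameters has excess risk at most $\varepsilon$ under every mask distribution. If $\Sigma$ has condition number at most $\kappa$, with $\kappa\ge3$, then depth $O(d+\log\log\kappa+\log(1/\varepsilon))$ suffices.*

The network (Appendix E) computes the numerator and denominator of Cramer's rule. The difficulty is the division, since the $2^d$ principal minors of $\Sigma$ can be arbitrarily far apart. We show that their logarithms lie close to signed sums of only $O(d^2\log d)$ numbers. Polynomially many conditional rescalings then bring every minor close to 1.

## 6 Discussion and conclusion

Zero imputation with the mask appended can represent near-optimal Gaussian predictors at polynomial cost, provided the network is deep. With one hidden layer, a perceptron is in the worst case only polynomially more economical than an explicit list of mask interactions. The lower bounds extend to every family containing Gaussian MCAR models, including missing-at-random and pattern-mixture models.

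These results concern approximation, not training, and the constants of Theorem 4.1 make it a high-dimensional statement. That theorem bounds width and weight magnitude jointly. Theorem 5.2 allows any weights but uses an extremely ill-conditioned covariance; for well-behaved distributions, lower bounds at larger depths face circuit-complexity barriers (Vardi and Shamir, 2020). The weights in Theorem 5.3 can be very large. We do not know whether the exponent $\sqrt d$ in the second case of Theorem 5.2 is optimal.

## References

- Ayme, Boyer, Dieuleveut, Scornet (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
- Bortolotto, Ganacim, Oliveira (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
- Bshouty, Tamon (1996). On the Fourier spectrum of monotone functions. *J. ACM*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
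- Dörich, Maier, Ullmer (2026). Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043.
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- Engler, Prestel (2005). *Valued Fields*. Springer.
- Frank, Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*.
- Hajnal, Maass, Pudlák, Szegedy, Turán (1993). Threshold circuits of bounded depth. *JCSS*.
- Hopkins, Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Josse, Prost, Scornet, Varoquaux (2019). On the consistency of supervised learning with missing values. arXiv:1902.06931.
- Krishnan, Mossel (2026). Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.
- Le Morvan, Prost, Josse, Scornet, Varoquaux (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. *AISTATS*.
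- Le Morvan, Josse, Moreau, Scornet, Varoquaux (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*.
- Le Morvan, Josse, Scornet, Varoquaux (2021). What's a good imputation to predict with missing values? *NeurIPS*.
- Ma, Wang, Samworth (2025). Deep learning with missing data. arXiv:2504.15388.
- Mahajan, Vinay (1997). Determinant: combinatorics, algorithms, and complexity. *Chicago J. Theoret. Comput. Sci.*
- Nisan (1993). The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- Shoup, Smolensky (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*.
- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
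- Vardi, Shamir (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

# Supplementary materials

## A General remarks

**Gates.** For $h\in\mathbb R$ and an integer $b\ge0$, let
$$G_R(h,b)=\mathrm{ReLU}(h-Rb)-\mathrm{ReLU}(-h-Rb).$$
This function is 1-Lipschitz in $h$, and
$$|G_R(h,b)|\le|h|,\qquad|G_R(h,b)-h\mathbb 1_{b=0}|\le(|h|-R)_+\le h^2/R.\tag{1}$$

**Results used without proof.**

- **(F1)** A multilinear polynomial $W$ of degree $k$ in independent standard Gaussians and uniform signs satisfies $\mathbb EW^4\le9^k(\mathbb EW^2)^2$ (O'Donnell, 2014, Chapter 9).
- **(F2)** A standard Gaussian $d\times r$ matrix $B$ satisfies $\mathbb P(\|B\|>\sqrt d+\sqrt r+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** A valuation on a field extends to every larger field, with values in a larger ordered abelian group (Chevalley; Engler and Prestel, 2005, Section 3.1).
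- **(F4)** The determinant of a $d\times d$ matrix is the sum, over the source-to-sink paths of a fixed layered graph, of the products of the edge labels. The graph has $O(d)$ layers of $O(d^3)$ edges, and each label is, up to sign, a matrix entry or 1 (Mahajan and Vinay, 1997).
- **(F5)** For $x\in\mathbb R^n$ and an integer $D\ge1$, there is an integer $1\le q\le D^n$ such that every $qx_i$ is within $1/D$ of an integer (Dirichlet).

We also use that a Gaussian variable $Z$ of standard deviation $\sigma$ and any mean satisfies
$$\mathbb P(|Z|\le u)\le u/\sigma.\tag{2}$$

## B Proof of Proposition 3.1 and of the upper bounds in Theorem 4.1

**Case 1.** Rescaling the $k$-th Chebyshev polynomial gives a polynomial $q$ of degree $k-1$ with $|1-\lambda q(\lambda)|\le2e^{-2k/\sqrt\kappa}\le2\varepsilon^2$ on $[1,\kappa]$. Let $O=\mathrm{diag}(o)$ and $p(o)=q(O\Sigma O)O\gamma$. Since $O^2=O$, the degree of $p$ is at most $k$. It is supported on $S$, where it equals $q(\Sigma_{SS})\Sigma_{SS}\beta(S)_S$. Hence $\|p(o)-\beta(S)\|_\Sigma\le2\varepsilon^2$ and $\|p(o)\|\le2$.

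**Case 2.** Let $\theta=\varepsilon/(9\sqrt d)$. Obtain $S'$ from $S$ by deleting each element independently with probability $\theta$, and put $\tilde\beta(S)=\mathbb E[\beta(S')\mid S]$. Since $S'\subset S$, the variable $\langle\beta(S'),X\rangle$ is an orthogonal projection of $\langle\beta(S),X\rangle$. Jensen's inequality and Pythagoras' theorem give
$$\mathbb E\|\tilde\beta(S)-\beta(S)\|_\Sigma^2\le\mathbb E\|\beta(S)\|^2_\Sigma-\mathbb E\|\beta(S')\|_\Sigma^2\le\mathrm{TV}(S,S')\le\theta\sqrt d=\varepsilon/9 .$$
The last inequality is Pinsker's, as each coordinate has Kullback–Leibler divergence at most $\theta^2$.

Write $\tilde\beta_j=o_j\varphi_j(o_{-j})$, where $\varphi_j=(1-\theta)\mathbb E[\beta_j(S'\cup\{j\})\mid o_{-j}]$. Conditional expectation maps the standardised version of $\mathbb 1_{i\in S'}$ to $\rho(2o_i-1)$, with $\rho^2=\frac{1-\theta}{1+\theta}\le e^{-\theta}$. Let $p_j$ be $o_j$ times the part of the Fourier expansion of $\varphi_j$ of degree less than $k$. Then
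$$\mathbb E(\tilde\beta_j-p_j)^2\le\tfrac12(1-\theta)^2e^{-\theta k}\,\mathbb E\beta_j(S'\cup\{j\})^2\le e^{-\theta k}\,\mathbb E\beta_j(S')^2 .$$
Summing over $j$ gives $\mathbb E\|\tilde\beta-p\|_\Sigma^2\le\kappa e^{-\theta k}\le\varepsilon/9$. Each Fourier coefficient is at most 1 in absolute value, so $|p_j|\le(d+1)^k$. ∎

**From polynomials to networks.** Write $p(o)=\sum_{|T|\le k}w_T\prod_{i\in T}o_i$. Möbius inversion gives $\|w_T\|_\infty\le2^k(d+1)^k$. Since $\langle p(o),x\rangle=\langle p(o),x\odot o\rangle$, we use the network
$$\sum_{|T|\le k}G_R\Big(\langle w_T,x\odot o\rangle,\ \sum_{i\in T}m_i\Big).$$
Its width is at most $2(d+1)^k$. By (1), it is within $\kappa d^{Ck}/R$ of $\langle p(o),X\rangle$ in $L^2$. In both cases $\kappa/\varepsilon\le e^{Ck}$, so some $R=d^{O(k)}$ makes this error at most $\sqrt\varepsilon/3$. This proves both upper bounds. ∎

In Case 1, one can instead evaluate $\langle\gamma,q(O\Sigma O)Ox\rangle$ by Horner's rule, using $d$ gates for each multiplication by $O$. This gives width $O(d)$ and depth $O(k)$. By (1), weights polynomial in $d$ suffice when $\kappa$ and $\varepsilon$ are fixed.

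## C Proof of the lower bound in Theorem 4.1

We take $\varepsilon_0$ as small as needed. Since $d\ge2/\varepsilon$, the dimension is then large.

### C.1 The model

Let $r=d/2$ and $\eta=\sqrt{10/(\kappa-1)}$. Define $\mu\in(0,1)$ and $t>0$ by
$$\mu^{-1}-\mu=\eta,\qquad t^2=\eta\mu=1-\mu^2 .$$
As $\eta\le\sqrt{10}$, we have $e^{-\eta/2}\le\mu\le e^{-c\eta}$. Let $B\in\mathbb R^{d\times r}$, $z\in\mathbb R^r$, $\xi\in\mathbb R^d$ and $Y$ have independent standard Gaussian entries. Put $A=B/\sqrt r$ and
$$X=\xi+\eta^{-1}(Az+tYe_1).$$
Given $B$, this is a model with $\Sigma=I+\eta^{-2}(AA^\top+t^2e_1e_1^\top)$ and $\gamma=te_1/\eta$. On the event $\Omega=\{\|A\|\le3\}$ we have $I\preceq\Sigma\preceq\kappa I$. By (F2), $\mathbb P(\Omega^c)\le e^{-r/6}\le\varepsilon$.

View the rows and columns of $B$ as the vertices of a complete bipartite graph. Write $B_{vw}=B_{wv}$ for the entry on the edge $vw$, and call row 1 the *root*. Define vectors $y$ and $g$ on the vertices: on rows, $y=\beta(S)$ and $g=\xi$; on columns, $y=A^\top\beta(S)/\eta$ and $g=z$. Then
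$$f^\star=\langle y,g\rangle+(t/\eta)\,y_{\rm root}Y,\qquad\text{so}\quad\|y\|\le1 .$$
If $1\notin S$, then $y=0$. If $1\in S$, the normal equations and the definition of $y$ give, summing over the neighbours $w$ of $v$,
$$\frac1{\sqrt r}\sum_wB_{vw}y_w=\begin{cases}\eta y_v&v\text{ a column},\\-\eta y_v&v\text{ a row in }S\setminus\{1\},\\t-\mu^{-1}y_v&v\text{ the root}.\end{cases}\tag{3}$$

Set
$$k_0=\Big\lceil\frac{\log(1/\varepsilon)}{4\eta}\Big\rceil,\quad K=2k_0,\quad\nu=\Big\lfloor\frac{k_0}{16}\Big\rfloor,\quad\Delta=\frac{r^{3/4}}{\sqrt K},\quad\delta=\frac{K\Delta}r=\frac{\sqrt r}\Delta=\Big(\frac{K^2}r\Big)^{1/4}.$$
The condition $\kappa\le\varepsilon d$ gives $\delta\le C\varepsilon^{1/4}\log^{1/2}(1/\varepsilon)$. In particular $K\le\sqrt r\le\Delta$. We also have $\nu\ge K/64\ge c\sqrt\kappa\log(1/\varepsilon)$.

### C.2 Coefficients along paths

In this appendix, a *path* of length $k$ is a self-avoiding path $\pi=(v_0,\dots,v_k)$ starting at the root, and $B_\pi$ is the product of the entries on its edges. Fix $S\ni1$ with $|S|=n$ and $|n-r|\le\Delta$, and keep only the rows in $S$. Let
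$$p_k=r^{k/2}\,\mathbb E_B[y_{v_k}B_\pi],\qquad u_k(n)=(-1)^{\lfloor k/2\rfloor}p_k .$$
By symmetry, these numbers depend only on $k$ and $n$.

**Lemma C.1.** *We have $\sum_{k\le K}u_k^2\le C$ and, for $0\le k<K$,*
$$|u_{k+1}+\mu^{-1}u_k-t\mu^k|\le C\Delta/(rt).$$

*Proof.* For a cycle $\Gamma$ of even length $\ell\ge4$, let $B_\Gamma$ be the product of its entries. Regard a single edge $e$ as a cycle of length 2, with $B_\Gamma=B_e^2-1$. Define
$$q_{j,\ell}=r^{(j+\ell)/2}\,\mathbb E[y_{v_j}B_\pi B_\Gamma],\qquad q_{0,\ell}=r^{(\ell-1)/2}\,\mathbb E[y_{v_0}B_\Gamma].$$
In the first formula, $\pi$ has length $j\ge1$ and $\Gamma$ is vertex-disjoint from $\pi$. In the second, $\Gamma$ contains the root. Both quantities are set to zero for odd $\ell$.

The polynomials $B_\pi$, $B_\pi B_\Gamma$ and $B_\Gamma$ above are distinct Hermite monomials. They are therefore orthogonal, with squared norms 1 or 2. Consider configurations of total length at most $K$. Each vertex other than the root has at least $r-2\Delta$ choices, and $(1-2\Delta/r)^K\ge1/2$. So there are at least $r^k/2$ paths, $r^{j+\ell}/(2\ell)$ path–cycle pairs and $r^{\ell-1}/4$ cycles through the root. Since $\|y\|\le1$, Bessel's inequality gives
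$$\sum_{k\le K}p_k^2+\sum_{j\ge1,\ j+\ell\le K}\frac{q_{j,\ell}^2}\ell+\sum_{\ell\le K}q_{0,\ell}^2\le C.\tag{4}$$

Fix a path $\pi$ of length $1\le k<K$. Multiply (3) at $v=v_k$ by $r^{k/2}B_\pi$ and take expectations. The right side becomes $(-1)^{k+1}\eta p_k$. On the left, each of the $r+O(\Delta)$ neighbours $w\notin\pi$ contributes $p_{k+1}/r$. If $k$ is odd, the root contributes $q_{0,k+1}/\sqrt r+\mathbb 1_{k=1}p_0$.

It remains to treat $w=v_j$ with $j\ge1$ and $k-j$ odd. Put $a=v_j$ and choose a vertex $b\notin\pi$ on the same side. Let $B'$ be the product over the edges of $\pi$ not incident to $a$. For $i_1,\dots,i_4\in\{a,b\}$, set
$$\Psi_{i_1i_2i_3i_4}=\mathbb E\big[y_{i_1}B_{i_2v_{j-1}}B_{i_3v_{j+1}}B_{i_4v_k}B'\big].$$
Apply an element of $O(2)$ to the two rows (or columns) $a,b$ of $B$. This preserves the law of $B$ and fixes $B'$. Since neither $a$ nor $b$ is the root, it transforms $(y_a,y_b)$ in the same way. Thus $\Psi$ is an $O(2)$-invariant tensor.

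Reflections show that entries with an odd number of $b$'s vanish, and that exchanging $a$ and $b$ changes nothing. The rotation by $45^\circ$ shows that $\Psi_{aaaa}$ is a quarter of the sum of all entries. Hence
$$\Psi_{aaaa}=\Psi_{aabb}+\Psi_{abab}+\Psi_{abba}.$$
The first term on the right corresponds to the path $(v_0,\dots,v_j)$ and the disjoint cycle $(b,v_{j+1},\dots,v_k)$. The other two correspond to the paths
$$(v_0,\dots,v_{j-1},b,v_k,\dots,v_{j+1},a)\quad\text{and}\quad(v_0,\dots,v_{j-1},b,v_{j+1},\dots,v_k,a),$$
both of length $k+1$. The contribution of $v_j$ is therefore
$$r^{(k-1)/2}\Psi_{aaaa}=\frac{q_{j,k+1-j}+2p_{k+1}}r+\mathbb 1_{j=k-1}\,p_{k-1},$$
where the last term comes from writing $B_e^2=(B_e^2-1)+1$.

Collecting terms and signs, we obtain $u_{k+1}=u_{k-1}-\eta u_k+\zeta_k$, with
$$|\zeta_k|\le\frac{C\Delta}r|p_{k+1}|+\frac1r\sum_{j\ge1,\ j+\ell=k+1}|q_{j,\ell}|+\frac{|q_{0,k+1}|}{\sqrt r}.$$
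By Cauchy–Schwarz, the sum in the middle is at most $K(\sum_{j+\ell=k+1}q_{j,\ell}^2/\ell)^{1/2}$. So (4) gives $\|\zeta\|\le C\Delta/r$.

Let $\omega_k=u_{k+1}+\mu^{-1}u_k$. The recurrence becomes $\omega_k=\mu\omega_{k-1}+\zeta_k$, and the expectation of (3) at the root gives $\omega_0=t$. Therefore $|\omega_k-t\mu^k|\le\|\zeta\|(1-\mu^2)^{-1/2}=\|\zeta\|/t$. ∎

### C.3 A test function

From now on, $L^2$ norms are taken over $(B,g,Y,M)$ jointly. Let $E$ be the event that $1\in S$ and $\big||S|-r\big|\le\Delta$, and put $F=f^\star\mathbb 1_E$. Since $\mathbb E[f^{\star2}\mid B,S]\le1$, Chebyshev's inequality gives $\|f^\star-F\|\le\delta$. It also gives $\mathbb P(E)\ge1/4$.

Let $s_i=2o_i-1$. A path $\pi$ of length $k$ in the full graph has $\rho=\lfloor k/2\rfloor$ rows besides the root. For $J\subset\{1,\dots,\rho\}$, let
$$\chi_{\pi,J}=g_{v_k}B_\pi\prod_{l\in J}s_{v_{2l}} .$$
These functions are orthonormal. Call $J$ *good* if it contains at least $\nu$ of the pairs $\{2l-1,2l\}$. For $k\ge k_0$, at least half of the sets $J$ are good, because a $\mathrm{Bin}(\lfloor k/4\rfloor,1/4)$ variable has median at least $\lfloor k/16\rfloor$. Let $T$ be the orthogonal projection of $F$ on the span of the $\chi_{\pi,J}$ with $k_0\le k\le K$ and $J$ good.

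**Lemma C.2.** $c\,\varepsilon^{1/8}\le\|T\|\le1$.

*Proof.* The upper bound follows from $\|F\|\le1$. To compute $\langle F,\chi_{\pi,J}\rangle$, condition on $S$. If a row of $\pi$ is missing, then $y$ does not depend on that row and $\mathbb E_B[y_{v_k}B_\pi]=0$. Otherwise, all the signs in $\chi_{\pi,J}$ equal 1. Given $E$ and $|S|=n$, all the rows of $\pi$ are observed with probability $\prod_{l=1}^{\rho}\frac{n-l}{d-l}=2^{-\rho}(1+O(\delta))$. Hence
$$|\langle F,\chi_{\pi,J}\rangle|=r^{-k/2}2^{-\rho}|\tilde u_k|,\qquad\tilde u_k=\mathbb E\big[\mathbb 1_E(1+O(\delta))\,u_k(|S|)\big],$$
and $\tilde u_k$ depends only on $k$. There are at least $\frac12(2r)^\rho r^{k-\rho}$ paths of length $k$ and at least $2^{\rho-1}$ good sets. So $\|T\|^2\ge\frac14\sum_{k=k_0}^K\tilde u_k^2$.

Put $\bar u_k=\mathbb E[\mathbb 1_Eu_k(|S|)]$. Lemma C.1 gives $\|\tilde u-\bar u\|\le C\delta$ and
$$\bar u_{k+1}+\mu^{-1}\bar u_k=\mathbb P(E)\,t\mu^k+O\big(\Delta/(rt)\big).$$
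Take Euclidean norms over $k_0\le k<K$. Since $\mu^{-1}\le C$ and $t^{-2}\le CK$, we get
$$\|T\|\ge c\,\mu^{k_0}(1-\mu^{2k_0})^{1/2}-C\delta .$$
Finally, $c\,\varepsilon^{1/8}\le\mu^{k_0}\le1/2$, and $\delta$ is negligible compared with $\varepsilon^{1/8}$. ∎

### C.4 The test function is almost orthogonal to thresholds

For a function $U$ of the mask, let $\mathrm{disc}(U)=\sup_H|\mathbb E_M[U\mathbb 1_H]|$, where $H$ ranges over the open halfspaces. This is a seminorm. We apply it to $T$ for fixed $(B,g)$.

**Lemma C.3.** $\big(\mathbb E\,\mathrm{disc}(T)^4\big)^{1/4}\le d^{-\nu/10}$.

*Proof.* Let $n_k$ be the number of paths of length $k$. Then $T$ is a combination, with coefficients in $[-1,1]$, of at most $K2^K$ functions $U=n_k^{-1/2}\sum_\pi\chi_{\pi,J}$. We show that each of them satisfies
$$\mathbb E\,\mathrm{disc}(U)^4\le C^Kd^4(\nu/d)^\nu.\tag{5}$$
This implies the lemma, because $K\le64\nu$, $\nu\le\sqrt d$, and both $\nu$ and $d$ are large.

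*Decoupling.* Fix $\nu$ pairs $\{2l-1,2l\}\subset J$. In each path they select $\nu$ disjoint row–column–row triples $(v_{4l-2},v_{4l-1},v_{4l})$, which we call *links*. Let $\mathcal T$ be the family of all sets of $\nu$ disjoint ordered row–column–row triples avoiding the root. The set of links of a uniformly random path is uniform on $\mathcal T$.

Colour the vertices independently and uniformly. Rows other than the root are *left*, *right* or *neutral*, columns are *middle* or *neutral*, and the root is neutral. A path is *compatible* if each of its links is coloured (left, middle, right) and all its other vertices are neutral. All paths have the same probability of being compatible, at least $3^{-k}$. By Minkowski's inequality, it suffices to prove (5) for a fixed colouring, with $U$ restricted to the compatible paths. Then
$$U=\sum_\tau W_\tau\prod_{(i,a,j)\in\tau}s_iB_{ia}B_{aj}s_j ,$$
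where $\tau$ ranges over the correctly coloured elements of $\mathcal T$.

The coefficient $W_\tau$ is multilinear, of degree at most $2K$, in $g$, the signs of the neutral rows and the entries of the neutral columns. It is therefore independent of all the displayed signs and entries. Moreover $\mathbb EW_\tau^2\le1/|\mathcal T|$, so (F1) gives $\mathbb EW_\tau^4\le C^K/|\mathcal T|^2$.

*From halfspaces to singular values.* Fix all variables except the left signs $s_L$ and the right signs $s_R$. Then $U$ is a kernel between two uniform probability spaces. Its operator norm is at most $\Box$, where
$$\Box^4=\mathbb E\prod_{p,q\in\{0,1\}}U(s_L^p,s_R^q)$$
is the sum of the fourth powers of its singular values, and superscripts denote independent copies.

A halfspace has the form $\{\phi(s_L)>\psi(s_R)\}$. Replace the values of $\phi$ and $\psi$ by their ranks among all these values, written with $d$ bits. Split the halfspace according to the first bit at which the two ranks differ. Each of the $d$ parts is a union, over common prefixes, of rectangles $I_l\times I_l'$, where the $I_l$ are disjoint and the $I'_l$ are disjoint. Its correlation with $U$ is at most $\Box\sum_l\sqrt{\mathbb P(I_l)\mathbb P(I'_l)}\le\Box$. Averaging over the neutral signs gives $\mathbb E\,\mathrm{disc}(U)^4\le d^4\,\mathbb E\Box^4$.

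*Counting.* Expand $\mathbb E\Box^4$ over quadruples $(\tau_{pq})$. A term vanishes unless the following conditions hold:

- $\tau_{p0}$ and $\tau_{p1}$ have the same left rows, for each $p$;
- $\tau_{0q}$ and $\tau_{1q}$ have the same right rows, for each $q$;
- every edge occurs an even number of times.

Each remaining term is at most $C^K/|\mathcal T|^2$ in absolute value. It is thus enough to show that there are at most $|\mathcal T|^2(C\nu/d)^\nu$ of them.

First, if $\tau_{00}$ and $\tau_{11}$ have $b$ common edges, they have at most $4^\nu d^b$ completions. Indeed, $\tau_{01}$ and $\tau_{10}$ are determined by the columns attached to their rows. For a row in only one of $\tau_{00},\tau_{11}$, parity forces the column. For a row in both, parity leaves two choices if its two columns differ, and at most $d$ if they agree.

Second, every triple $(i,a,j)\in\tau_{00}$ shares a vertex with $\tau_{11}$. Suppose that $i$ and $j$ are not in $\tau_{11}$. By parity, the edge $ia$ is in $\tau_{01}$ and the edge $aj$ is in $\tau_{10}$. So $\tau_{01}$ contains a triple $(i,a,j')$, where $j'$ is a row of $\tau_{11}$ and hence $j'\ne j$. The edge $aj'$ is in neither $\tau_{00}$ nor $\tau_{10}$, where the right neighbour of $a$ is $j$. It must then be in $\tau_{11}$, which therefore contains $a$.

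To each triple of $\tau_{00}$, assign a *piece* shared with $\tau_{11}$. This is the whole triple if both its edges are common, the common edge if exactly one is, and a common vertex otherwise. A triple has six possible pieces, and a piece with $v\le3$ vertices accounts for $v-1$ common edges.

A uniform element of $\mathcal T$ contains prescribed disjoint pieces, with each vertex in its prescribed role, with probability at most $\prod_{\rm pieces}\nu(4/d)^v$. To see this, choose the triple that hosts each piece, and note that each vertex has at least $d/4$ possible values given the others. The number of quadruples is therefore at most
$$|\mathcal T|^2\,4^\nu\Big(6\max_{v\le3}\ \nu(4/d)^vd^{\,v-1}\Big)^\nu\le|\mathcal T|^2(C\nu/d)^\nu .\qquad∎$$

### C.5 Conclusion

Let $Q=\mathrm{Size}(d,\kappa,\varepsilon)$. For $B\in\Omega$, choose a network $f$ of size at most $Q$ and excess risk at most $\varepsilon$. The choice can be made measurably, since the parameter set is compact and the risk is continuous. Put $f=0$ outside $\Omega$. Then $\|F-f\|\le\delta+\sqrt{2\varepsilon}\le\|T\|/2$, so
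$$\langle f,T\rangle\ge\|T\|^2-\|F-f\|\,\|T\|\ge\|T\|^2/2\ge1/d .$$

Now fix $(B,g,Y)$, and hence $X$. The pre-activation $\ell$ of a hidden unit is an affine function of the mask, with range in an interval $[\ell_0,\ell_1]$ of length at most $Q(\|X\|_1+d)$. For any 1-Lipschitz activation $\phi$,
$$\phi(\ell)=\phi(\ell_0)+\int_{\ell_0}^{\ell_1}\phi'(u)\mathbb 1_{\ell>u}\,du .$$
Good sets are nonempty, so $\mathbb E_MT=0$. It follows that $|\mathbb E_M[fT]|\le Q^3(\|X\|_1+d)\,\mathrm{disc}(T)$.

On $\Omega$ we have $\mathbb E[X_j^2\mid B]\le\kappa\le\varepsilon d$. Cauchy–Schwarz and Lemma C.3 then give $\langle f,T\rangle\le Q^3d^{\,2-\nu/10}$. Therefore $Q\ge d^{\,\nu/30-1}\ge d^{\,c\sqrt\kappa\log(1/\varepsilon)}$. ∎

## D Proofs of Theorems 5.1 and 5.2

Consider a masked network of path count $P$. Let $\pi\in\mathbb R^P$ list the products of the weights along its paths. A *state* declares each unit either on (identity) or off (zero), and every input puts the network in some state.

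For a given $S$ and a given state, the pre-activation of each unit is an affine function of $x_S$. Its slope is $\Lambda\pi$, for a matrix $\Lambda\in\{0,1\}^{d\times P}$ whose rows outside $S$ are zero. This matrix depends only on the graph, $S$, the state and the unit.

### D.1 Proof of Theorem 5.1

The rational functions $\beta_j(S)$ of $(\Sigma,\gamma)$, for $S\ni j$, are linearly independent. To see this, put $\Sigma=I-E$, with $E$ small, symmetric and zero on the diagonal. Then $\beta_j(S)=\sum_{l\ge0}(E_{SS}^l\gamma_S)_j$. For $S_0=\{j,i_1,\dots,i_l\}$, the monomial $E_{ji_1}\cdots E_{i_{l-1}i_l}\gamma_{i_l}$ has coefficient $\mathbb 1_{S\supset S_0}$ in this series. Choosing $S_0$ maximal among the sets that occur in a linear relation shows that no nontrivial relation exists.

A nonzero rational function vanishes only on a null set. So for almost every $(\Sigma,\gamma)$, the numbers $\beta_j(S)$, $S\ni j$, are linearly independent over $\mathbb Q$.

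Let $\mathcal S$ be the family of sets $S\ni j$ of positive probability. Take networks $f_n$ on a fixed graph with $U$ units, with excess risks tending to zero. For each $S\in\mathcal S$, some state has conditional probability at least $2^{-U}$. Along a subsequence, this state does not depend on $n$.

In this state, $f_n-f^\star$ equals an affine function of $X_S$. That function tends to zero in $L^2$ on an event of probability at least $2^{-U}$, so by (2) its variance tends to zero. As $\Sigma\succ0$, the slope of $f_n$ in this state converges to $\beta(S)$.

Hence $(\beta_j(S))_{S\in\mathcal S}$ lies in the column space, which is closed, of a $0/1$ matrix with one column for each path from input $j$ to the output. If there were fewer than $|\mathcal S|$ columns, a nonzero rational vector would be orthogonal to all of them. This contradicts independence over $\mathbb Q$. ∎

### D.2 Cancelling generic factors

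**Lemma D.1.** *Let the entries of $B\in\mathbb R^{d\times r}$ be algebraically independent over $\mathbb Q$, and let $V\subset\mathbb R$ be a $\mathbb Q$-vector space of dimension at most $P$. There is a list of at most $P^2$ subsets of $\{1,\dots,d\}$ with the following property. If a nonzero $g\in V^d$ is supported in $S$ and $B^\top g=0$, then $|S|>r$ and $S$ contains a listed set of size at least $1+r/(|S|-r)$.*

*Proof.* Choose real numbers $w_{ia}$, linearly independent over $\mathbb Q$, with $|w_{ia}+ia|\le1/10$. Give $B_{ia}$ the weight $w_{ia}$. For a nonzero element of $\mathbb Q[B]$, let $\mathrm{val}$ be the least total weight of its monomials. This defines a valuation on $\mathbb Q(B)$ that is trivial on $\mathbb Q$. Extend it to $\mathbb R$ by (F3).

In a vanishing sum of nonzero terms, the least valuation is attained at least twice. Numbers with distinct valuations are therefore linearly independent over $\mathbb Q$. So $\mathrm{val}$ takes at most $P$ values on $V\setminus\{0\}$.

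For each column $a$ we have $\sum_iB_{ia}g_i=0$. Hence $\mathrm{val}(g_i)+w_{ia}$ has at least two minimisers $i$. Let $i_a<j_a$ be the smallest and the largest. For $i<j$, we have
$$w_{ja}+w_{i,a+1}>w_{ia}+w_{j,a+1},$$
so $j$ cannot be a minimiser for $a$ while $i$ is one for $a+1$. It follows that
$$i_1<j_1\le i_2<j_2\le\dots\le i_r<j_r .$$

Split the columns into maximal runs along which $j_b=i_{b+1}$. If there are $q$ runs, the sequence above contains $r+q$ distinct elements of $S$, so $1\le q\le|S|-r$. Some run $a,\dots,a'$ then has at least $r/(|S|-r)$ columns, and it has one more row than columns. Telescoping along it gives
$$\mathrm{val}(g_{j_{a'}})-\mathrm{val}(g_{i_a})=\sum_{b=a}^{a'}(w_{i_bb}-w_{j_bb}).$$
By linear independence of the weights, the right side determines the rows of the run. The left side takes at most $P^2$ values. ∎

### D.3 Proof of Theorem 5.2

**The model.** Let $r=d/2-h$, with $h=1$ in the first case. Choose $B\in\mathbb R^{d\times r}$ with algebraically independent entries close to $(i^a)_{i\le d,\,a\le r}$. By Vandermonde's formula, we can ensure that all maximal minors of $H=[\mathbf 1,B]$ lie in $[1/2,d^{d^2}]$. With $Y,z,\xi$ independent standard Gaussians, set
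$$X=Y\mathbf 1+\tau Bz+\sigma\xi .$$

If $|S|>r$, some vector $a(S)$ supported in $S$ satisfies $H^\top a(S)=e_1$. Then $\langle a(S),X\rangle=Y+\sigma\langle a(S),\xi\rangle$. Fix $\sigma>0$ such that $\sigma^2\|a(S)\|^2\le\delta/4$ for all these $S$. Together with Hoeffding's inequality, this gives the bounds on $R(f^\star)$, for every $\tau$.

Suppose that the lower bound on $R(f)$ fails for networks $f_n$ along a sequence $\tau_n\to\infty$. There are finitely many graphs of path count at most $P$. Passing to a subsequence, we may assume that the graph and the activations are fixed. We may also assume that each slope $\Lambda\pi_n$ is either always zero, or always nonzero with a convergent direction. Let $\mathcal S$ be the family of sets $S$ for which some limiting direction lies in $\ker B^\top$.

**Patterns outside $\mathcal S$ are not predicted.** Condition on $S\notin\mathcal S$. Obtain $X'$ from $X$ by replacing $Y$ with an independent copy $Y'$. Let $\ell_n$ be one of the finitely many affine pre-activations for this pattern, with slope $g_n\neq0$. The standard deviation of $\ell_n(X)/\|g_n\|$ tends to infinity, whereas
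$$|\ell_n(X)-\ell_n(X')|/\|g_n\|\le\sqrt d\,|Y-Y'| .$$
By (2), $\ell_n(X')/\ell_n(X)\to1$ in probability. Pre-activations with zero slope agree at $X$ and $X'$. By induction along the graph, $X$ and $X'$ give the same state with probability tending to one. Hence $|f_n(X')-f_n(X)|\le o_{\mathbb P}(1)\,|f_n(X)|$ with probability tending to one.

If $\|f_n(X)\|>2$, the conditional risk exceeds 1. Along the other indices $n$, the difference $f_n(X)-f_n(X')$ is bounded in $L^2$ and tends to zero in probability, hence weakly in $L^2$. Since $Y$ is independent of $X'$,
$$\mathbb E[Yf_n(X)]=\mathbb E\big[Y\big(f_n(X)-f_n(X')\big)\big]\to0 .$$
So the conditional risk is at least $1-o(1)$, and $\liminf R(f_n)\ge1-\mathbb P(S\in\mathcal S)$.

**The family $\mathcal S$ is small.** For each $S\in\mathcal S$, pick $\Lambda_S$ such that the direction of $\Lambda_S\pi_n$ converges to a vector of $\ker B^\top$. Let $Z$ be the common kernel of these matrices. Project $\pi_n$ on $Z^\perp$, normalise it, and take a subsequential limit $\pi^{(1)}$. If $\Lambda_S\pi^{(1)}\ne0$, this vector has the limiting direction, so it lies in $\ker B^\top$.

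Remove these sets $S$ and repeat with the remaining ones. Their common kernel contains both $Z$ and $\pi^{(1)}$, so the process ends after at most $P$ rounds. Thus every $S\in\mathcal S$ supports a nonzero vector of $\ker B^\top$ whose entries lie in the $\mathbb Q$-span of the coordinates of one of at most $P$ vectors $\pi^{(l)}$. Applying Lemma D.1 to each of these spans gives a list of at most $P^3$ sets.

In the first case $|S|=r+1$, so each $S\in\mathcal S$ is itself listed, and $\mathbb P(S\in\mathcal S)\le P^3/\binom d{d/2}$. In the second case, each $S\in\mathcal S$ with $|S|\le d/2+h$ contains a listed set of size at least $1+r/(2h)\ge d/(4h)$. Hence $\mathbb P(S\in\mathcal S)\le e^{-2h^2/d}+P^32^{-d/(4h)}$. Both bounds contradict the choice of $f_n$, so the lower bound holds for all large $\tau$.

**A deep network for the first case.** For $|S|=r+1$, we have $a(S)_S=K_{SS}^{-1}\mathbf 1$ with $K=HH^\top$, and $|\log\det K_{SS}|\le2d^2\log d$. Apply Lemmas E.1 and E.3 below with precision $\delta/10$. This gives an MLP of width $O(d^4)$ and depth $O(d+\log(1/\delta))$ within $\sqrt\delta/2$ of $\langle a(S),X\rangle$ in $L^2$. Its risk is at most $\delta$. ∎

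## E Proof of Theorem 5.3

An *instruction* is a map $v\mapsto v-g\mathbb 1_{v>\theta}$, with $g\in\mathbb R$ and $\theta\in[-\infty,\infty)$.

**Lemma E.1.** *For $\lambda>0$ and $D\ge2$, some sequence of $O(\log D)$ instructions subtracts from every $v\in[-D\lambda,D\lambda]$ a nearest multiple of $\lambda$.*

*Proof.* Let $b=\lceil\log_2D\rceil$. First add $2^b\lambda+\lambda/2$. Then, for $i=b+1,\dots,0$, subtract $2^i\lambda$ if the current value exceeds it. The value now lies in $(0,\lambda]$. Finally, subtract $\lambda/2$. ∎

**Lemma E.2.** *For every $\Sigma\succ0$, some sequence of $O(d^4\log^3d+\log(1/\varepsilon))$ instructions maps all the numbers $\log\det\Sigma_{SS}$ into $[-\varepsilon,\varepsilon]$.*

*Proof.* Let $V$ be the set of these numbers. Choose $n=O(d^2\log d)$ such that $2^n>(nd+1)^{d^2}$.

*Few generators.* Take any $n$ principal minors, viewed as polynomials in the matrix entries. Their $2^n$ subproducts have degree at most $nd$ and integer coefficients bounded by $(d!)^n$. They outnumber the available monomials, so they satisfy a nontrivial linear relation. By Cramer's rule, its coefficients can be taken to be integers bounded by $H=(2^n(d!)^n)^{2^n}$.

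At $\Sigma$, all the subproducts are positive. So at least two of them occur in the relation, and the two largest that occur have ratio at most $2^nH$. Put $E=\log(2^nH)$, so that $\log E=O(n)$. We have shown that any $n$ elements of $V$ have two distinct subsets whose sums differ by at most $E$.

Choose a maximal family $(a_i)$ in $V$ whose subset sums are pairwise more than $E$ apart. It has fewer than $n$ members. Adding any other $v\in V$ creates two close subset sums, exactly one of which contains $v$. This gives the following property:

> $(\ast)$ Every value is within $E$ of a combination of the generators $a_i$ with coefficients in $\{-1,0,1\}$.

*Removing generators.* We use simultaneous approximation, as in Frank and Tardos (1987). Suppose that $(\ast)$ holds for the current values. Let $\Gamma=\max_i|a_i|$, with $\Gamma=0$ if no generator is left, and let $D=(8n)^n$.

If $\Gamma>0$, then (F5) gives an integer $1\le q\le D$ and integers $z_i$ with $|qa_i/\Gamma-z_i|\le1/(8n)$. Put $\lambda=\Gamma/q$ and $a_i'=a_i-\lambda z_i$. Then $|a_i'|\le\lambda/(8n)$, and $a_i'=0$ for a generator of largest absolute value.

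Suppose that $\lambda>8E$. Each value is a multiple of $\lambda$, plus a $\{-1,0,1\}$-combination of the $a'_i$, plus an error of at most $E$. The last two terms total at most $\lambda/4$, so that multiple is the nearest one. All values are bounded by $(nD+1)\lambda$, and Lemma E.1 removes the multiple in $O(n\log n)$ instructions. This restores $(\ast)$ with one generator fewer and the same $E$.

After at most $n$ rounds, either $\lambda\le8E$ or $\Gamma=0$. All values are then bounded by $(8nD+1)E$. A last application of Lemma E.1, with step $\varepsilon$, costs $O(n\log n+\log(1/\varepsilon))$ instructions. The total is $O(n^2\log n+\log(1/\varepsilon))$. ∎

**Lemma E.3.** *Let $K\in\mathbb R^{d\times d}$ and $\gamma\in\mathbb R^d$, and let $\mathcal S$ be a family of sets with $\det K_{SS}>0$. Suppose that $q$ instructions map all the numbers $\log\det K_{SS}$, $S\in\mathcal S$, into $[-\varepsilon,\varepsilon]$. Then there are MLPs $f_R$ of width $O(d^4)$ and depth $O(d+q)$, and numbers $\lambda_S\in[e^{-\varepsilon},e^\varepsilon]$, such that on each pattern $S\in\mathcal S$,*
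$$f_R\to\lambda_S\langle K_{SS}^{-1}\gamma_S,X_S\rangle\quad\text{in }L^2\text{ as }R\to\infty .$$

*Proof.* Let $K(m)$ agree with $K$ on $S\times S$ and with the identity elsewhere. Let $K^j(m)$ be $K(m)$ with its $j$-th column replaced by $\gamma\odot o$. By Cramer's rule,
$$D:=\det K(m)=\det K_{SS},\qquad Z:=\sum_jx_jo_j\det K^j(m)=D\,\langle K_{SS}^{-1}\gamma_S,x_S\rangle .$$
Every entry of these matrices is a sum of at most two terms of the form $\text{constant}\times\mathbb 1_{b(m)=0}$, where $b(m)$ is $m_i+m_l$, $m_i$ or $1-m_i$.

First suppose that exact gates $(h,b)\mapsto h\mathbb 1_{b=0}$ are available. Run $d+1$ copies of the graph of (F4), with source values $1,x_1o_1,\dots,x_do_d$, and carry the mask along. Each edge uses at most two gates. This computes $(D,Z)$ with width $O(d^4)$ and depth $O(d)$.

To apply an instruction to $\log D$, multiply both $D$ and $Z$ by $e^{-g}$ if $D>e^\theta$. As $D$ takes finitely many values, the bit $\mathbb 1_{D>e^\theta}$ is exactly a difference of two ReLUs. The conditional multiplications then use one more layer of gates. The ratio $Z/D$ never changes. After the $q$ instructions, $D$ equals some $\lambda_S\in[e^{-\varepsilon},e^\varepsilon]$, and we output $Z$.

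Now replace the exact gates by $G_R$. The computation of $D$ and of the bits involves finitely many values, so by (1) it is exact for all large $R$. For each fixed $x$, the output is also exact for large $R$. Since $|G_R(h,b)|\le|h|$, the output is bounded by a multiple of $\|x\|$ that does not depend on $R$. Dominated convergence concludes. ∎

To prove Theorem 5.3, apply Lemmas E.2 and E.3 with $K=\Sigma$, all sets $S$, and precision $\varepsilon/2$. On every pattern, the excess risk converges to
$$(\lambda_S-1)^2\|\beta(S)\|_\Sigma^2\le\varepsilon/2 ,$$
so a large $R$ gives the first claim.

If the condition number is at most $\kappa$, multiply $\Sigma$ and $\gamma$ by a common constant so that $I\preceq\Sigma\preceq\kappa I$. This leaves $\beta(S)$ unchanged. Then $0\le\log\det\Sigma_{SS}\le d\log\kappa$, and Lemma E.1 can replace Lemma E.2, with $O(\log d+\log\log\kappa+\log(1/\varepsilon))$ instructions. ∎
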